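\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\DKL}{D_{\rm KL}}
\newcommand{\tN}{\widetilde N}

\title[Best affine Laguerre approximation]{Best approximation of beta-Jacobi ensembles by affine images of beta-Laguerre ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fix $\beta>0$ and consider the beta-Jacobi ensemble with $m$ particles and parameters $\beta/2\le a_1\le a_2$, where $a_2\to\infty$. Ma and Shen found the threshold $a_1m=o(a_2)$ for approximating it by one particular beta-Laguerre ensemble, in total variation and in Kullback--Leibler distance. We minimize both distances over the Laguerre parameters. If only the scale is free, the threshold does not move. If the shape is also free, the minimal distances vanish exactly when $a_1m^3=o(a_2^2)$. If all affine images are allowed, they vanish exactly when $m^2=o(a_2)$, whatever the size of $a_1$. In each case we find the order of the minimal total variation distance for every $m$. When $m\to\infty$ and $m/a_1$ converges, we find its exact asymptotics, and also those of the minimal Kullback--Leibler distance below and inside the critical window.
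\end{abstract}

\maketitle

\section{Introduction}

For probability measures $P$ and $Q$ on $\R^m$ with densities $f_P$ and $f_Q$, the total variation and Kullback--Leibler distances are
$$\|P-Q\|_{\TV}=\int|f_P-f_Q|\,dx\in[0,2],\qquad \DKL(P\|Q)=\int f_P\log\frac{f_P}{f_Q}\,dx .$$
They are related by Pinsker's inequality $\|P-Q\|_{\TV}^2\le2\DKL(P\|Q)$.

Throughout, $\beta>0$ is fixed, and $\eta=\beta/2$, $h=\eta m$, $r=1+\eta(m-1)$. The ensemble with weight $e^{-V}$ on an interval $I$ is the probability measure on $I^m$ with density proportional to
$$\prod_{i<j}|x_i-x_j|^\beta\prod_{i=1}^m e^{-V(x_i)}.$$
The beta-Jacobi ensemble $\lambda$ has weight $x^{a_1-r}(1-x)^{a_2-r}$ on $(0,1)$. We write $P$ for its law, put $a=a_1+a_2$, and always assume
\begin{equation}\label{standing}
a_1>\eta(m-1),\qquad \eta\le a_1\le a_2 .
\end{equation}
The condition $a_1\ge\eta$ is automatic unless $m=1$. The beta-Laguerre ensemble $X_b$ with shape $b>\eta(m-1)$ has weight $x^{b-r}e^{-x}$ on $(0,\infty)$.

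The comparison of these ensembles grew out of the Gaussian approximation of blocks of Haar orthogonal matrices. After the work of Jiang \cite{J06}, it was shown by Jiang and Ma \cite{JM} and by Stewart \cite{St} that a block with $o(n)$ entries of an $n\times n$ matrix is close to Gaussian in total variation, and in \cite{JM} that this is sharp. Zhao \cite{Z} recently gave an explicit finite-size entropy bound for unitary blocks. For general $\beta$, Jiang \cite{J13} approximated $\lambda$ by a multiple of $X_{a_1}$ when $a_1$ and $m$ are comparable and are $o(\sqrt{a_2})$. The closest earlier result is the main theorem of Ma and Shen \cite{MS}. It says that, as $a_2\to\infty$, both distances between $\lambda$ and $X_{a_1}/a$ tend to zero if $a_1m=o(a_2)$, and stay away from zero if $a_1m/a_2$ has a positive limit. (Their Laguerre vector is $2X_{a_1}$.)

That theorem fixes the approximating ensemble in advance. We ask when \emph{some} Laguerre ensemble approximates $\lambda$, and how good the best one is. Consider the three nested classes of laws
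\begin{align*}
\cL_1&=\{\text{law of }sX_{a_1}:\ s>0\},\\
\cL_2&=\{\text{law of }sX_b:\ s>0,\ b>\eta(m-1)\},\\
\cL_3&=\{\text{law of }t+sX_b:\ t\in\R,\ s\ne0,\ b>\eta(m-1)\},
\end{align*}
where $t$ is added to every coordinate, and put
$$\TV_k=\inf_{Q\in\cL_k}\|P-Q\|_{\TV},\qquad \KL_k=\inf_{Q\in\cL_k}\DKL(P\|Q).$$
We include in $\cL_3$ the affine images of the beta-Hermite ensemble, whose weight is $e^{-x^2/2}$. This changes neither infimum: $P$ has compact support, and for fixed $m$ the ratio of the density of $(X_b-b)/\sqrt b$ to the Hermite density tends to $1$ locally uniformly as $b\to\infty$. For $k=3$ the assumption $a_1\le a_2$ costs nothing, since $\lambda\mapsto1-\lambda$ exchanges the two parameters.

The three distances are governed by
$$\theta_1=\frac{ha_1}{a},\qquad \theta_2=\Big(\frac{h^3a_1}{aa_2}\Big)^{1/2},\qquad \theta_3=\frac{h^2}{a}.$$
We single out the laws $Q_k\in\cL_k$ with the following parameters $(b,s,t)$:
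\begin{gather*}
Q_1:\ \Big(a_1,\frac1a,0\Big),\qquad Q_2:\ \Big(\frac{aa_1}{a_2},\frac{a_2}{a^2},0\Big),\\
Q_3:\ \Big(\frac{aa_1a_2}{(a_2-a_1)^2},\frac{a_2-a_1}{a^2},-\frac{a_1^2}{a(a_2-a_1)}\Big).
\end{gather*}
If $a_1=a_2$, then $Q_3$ is the limiting Hermite ensemble. The law $Q_1$ is the one used in \cite{MS}. The other two imitate the classical fitting of a gamma law by two or three moments.

\begin{thm}\label{thm1}
There are constants $c,C>0$ depending only on $\beta$ such that, under \eqref{standing}, the following hold for all $m\ge1$ and $k=1,2,3$.
\begin{itemize}
\item[(i)] If $a_1\ge\beta m+C$, then $\DKL(P\|Q_k)\le C\theta_k^2$.
\item[(ii)] If $a_2\ge C$, then
$$c(1\wedge\theta_k)\le\TV_k\le C(1\wedge\theta_k),\qquad c(1\wedge\theta_k^2)\le1\wedge\KL_k\le C(1\wedge\theta_k^2).$$
\end{itemize}
In particular, as $a_2\to\infty$, each of $\TV_k$ and $\KL_k$ tends to zero if and only if
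$$a_1m=o(a_2)\ \ (k=1),\qquad a_1m^3=o(a_2^2)\ \ (k=2),\qquad m^2=o(a_2)\ \ (k=3).$$
\end{thm}

For example, let $a_1$ be proportional to $a_2$. The approximation of \cite{MS} then fails even for $m=1$. A change of shape reaches $m=o(a_2^{1/3})$, and an additional shift reaches $m=o(a_2^{1/2})$.

When $m\to\infty$ we also determine the constants. Put $K_1\equiv\frac12$, $K_k(0)=\frac1{k+1}$ and $K_k(1)=\frac12$. For $0<\gamma<1$ put
$$K_2(\gamma)=\frac1\gamma\Big(\frac12-\frac1{4S_0}\Big),\qquad K_3(\gamma)=\frac1{\gamma^2}\Big(\frac12-\frac{S_2}{4(S_0S_2-S_1^2)}\Big),$$
where $S_l=\sum_{i\ge0}i^l\gamma^i/(i+2)$, that is,
$$S_0=\frac{-\log(1-\gamma)-\gamma}{\gamma^2},\qquad S_1=\frac1{1-\gamma}-2S_0,\qquad S_2=\frac{\gamma}{(1-\gamma)^2}-2S_1 .$$
The numbers $K_k(\gamma)$ are positive by Lemma \ref{dual}. Let $\Phi$ be the standard normal distribution function and let $\Psi(v)=4\Phi(v/2)-2$. This is the total variation distance between $N(0,1)$ and $N(v,1)$.

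\begin{thm}\label{thm2}
Assume \eqref{standing}, $m\to\infty$ and $h/a_1\to\gamma\in[0,1]$. Fix $k\in\{1,2,3\}$ and put $v_k=\theta_k\sqrt{2K_k(\gamma)/\beta}$. Then
\begin{itemize}
\item[(i)] $\TV_k=(1+o(1))\Psi(v_k)$. In particular, $\TV_k\to2$ if $\theta_k\to\infty$.
\item[(ii)] $\KL_k=(1+o(1))v_k^2/2$, provided that $\theta_k$ is bounded.
\end{itemize}
If $k=1$ or $\gamma=0$, both statements also hold for the distances from $P$ to $Q_k$.
\end{thm}

The errors are relative, so the theorem gives the leading term also when $\theta_k\to0$.

\begin{rmk}
Ma and Shen prove a central limit theorem for the log-likelihood ratio of $P$ and $Q_1$ in the critical window. The limit of $\|P-Q_1\|_{\TV}$ in that window can be read off from their proof. For the passage from Laguerre to Hermite ensembles, see Jiang and Li \cite{JL} for the total variation approximation, R\'acz and Richey \cite{RR} for the critical profile at $\beta=1$, and Ch\'etelat and Wells \cite{CW} for a hierarchy of thresholds obtained by correcting the approximating density.
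\end{rmk}

\begin{rmk}
Let $W_1,W_2$ be independent $m\times m$ real or complex Wishart matrices with identity covariance and with $n_1,n_2$ degrees of freedom, $m\le n_1\le n_2$. The spectrum of the matrix $(W_1+W_2)^{-1/2}W_1(W_1+W_2)^{-1/2}$ is $\lambda$, with $a_i=\eta n_i$. Distances between conjugation-invariant laws equal the distances between their spectra. So, as $n_2\to\infty$, this matrix can be approximated in total variation by some $tI+sW$ if and only if $m^2=o(n_2)$. Here $W$ is a Wishart matrix with identity covariance and any real number $n>m-1$ of degrees of freedom.
\end{rmk}

We now describe the proof. Sequence indices are suppressed, and $\E$ is expectation under $P$ unless stated otherwise. Let $\ell=\log(f_Q/f_P)\in[-\infty,\infty)$. We say that $\ell$ \emph{has a Gaussian component of size} $\varepsilon$, where $\varepsilon$ is a positive sequence, if there are random variables $Z$, tight under $P$, such that
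\begin{equation}\label{gc}
\E\big[\chi(\ell/\varepsilon-Z)\,(e^{\mathrm iuZ}-e^{-u^2/2})\big]\to0\qquad\text{for all }\chi\in C_c^1(\R),\ u\in\R .
\end{equation}
Here $\chi(-\infty)=0$. This is weaker than a central limit theorem, and we can prove it for every competitive $Q$, including those whose support cuts into that of $P$. It implies sharp lower bounds on both distances. If the entropy bound is attained, it also determines the total variation distance (Lemma \ref{abstract}). Theorem \ref{thm2} thus reduces to the next two propositions.

\begin{prop}\label{prop1}
In the setting of Theorem \ref{thm2}, let $Q\in\cL_k$ be any sequence with $\limsup\|P-Q\|_{\TV}<2$. Every subsequence has a further subsequence along which $\ell$ has a Gaussian component of some size $\varepsilon\ge(1-o(1))v_k$.
\end{prop}

\begin{prop}\label{prop2}
In the setting of Theorem \ref{thm2}, let $\theta_k$ be bounded. Then there are $Q\in\cL_k$ with $\DKL(P\|Q)\le(1+o(1))v_k^2/2$. If $k=1$ or $\gamma=0$, one may take $Q=Q_k$.
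\end{prop}

We do not use the bidiagonal models on which \cite{MS} relies. Our main tool is integration by parts. Its use for beta ensembles, together with Chebyshev expansions, goes back to Johansson \cite{Jo}, and Lambert, Ledoux and Webb \cite{LLW} combined it with Stein's method. Proposition \ref{prop2} combines a logarithmic Sobolev inequality with approximate transport maps of the kind introduced by Shcherbina \cite{Sh} and by Bekerman, Figalli and Guionnet \cite{BFG}. The lower bounds are in the spirit of Chatterjee's perturbation method \cite{Ch}.

Section \ref{s2} contains the preliminaries. The propositions are proved in Section \ref{s3} and the theorems in Section \ref{s4}. Three computational lemmas are proved in the Appendix.

\section{Preliminaries}\label{s2}

We write $\varphi[x,y]=(\varphi(x)-\varphi(y))/(x-y)$ and $\varphi[x,x]=\varphi'(x)$. For a polynomial $N$, we write $|N|$ for the largest modulus of its coefficients. Convergence of polynomials is coefficientwise.

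\subsection{On the Marchenko--Pastur law}
Let $\rho=\sqrt\gamma\in[0,1]$, $\sigma(y)=1+\rho y$ and $J=[\rho-2,\rho+2]$. On $J$ define
$$\omega(dy)=\frac1{2\pi}\sqrt{4-(y-\rho)^2}\,dy,\qquad \nu(dy)=\frac{\omega(dy)}{\sigma(y)}.$$
Thus $\nu$ is the standardized Marchenko--Pastur law. The monic Chebyshev polynomials $U_j(\rho+2\cos\alpha)=\sin((j+1)\alpha)/\sin\alpha$ are orthonormal for $\omega$. We put $\hat g_j=\int gU_j\,d\omega$. We use the classical formulas
\begin{gather}
\sigma U_j=\rho U_{j-1}+(1+\rho^2)U_j+\rho U_{j+1},\qquad \int U_j\,d\nu=(-\rho)^j,\label{cheb}\\
\mathrm{p.v.}\!\int\frac{U_j(y)\,\omega(dy)}{x-y}=\cos((j+1)\alpha),\qquad \mathrm{p.v.}\!\int\frac{\nu(dy)}{x-y}=\frac{x+\rho}{2\sigma(x)},\label{hilb}
\end{gather}
where $U_{-1}=0$ and $x=\rho+2\cos\alpha$ is interior to $J$. Define
$$\Xi\varphi(x)=\frac{x+\rho}{\sigma(x)}\varphi(x)-2\int\varphi[x,y]\,\nu(dy).$$
Suppose that $\varphi=\sigma f$ on $J$ with $f$ a polynomial. By \eqref{hilb}, $\Xi\varphi=2\sum_j\hat f_j\cos((j+1)\alpha)$ on $J$. Hence
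\begin{equation}\label{Xi}
(\Xi\varphi)'=\sum_j(j+1)\hat f_jU_j\ \text{ on }J,\qquad \int\varphi\,(\Xi\varphi)'\,d\nu=H(f):=\sum_j(j+1)\hat f_j^2 .
\end{equation}
For $g=N/\sigma^{k-1}$, where $N$ is a polynomial of degree at most $k\le3$, put
$$\|g\|_*=\sup\Big\{\int\sigma\pi g\,d\omega:\ \pi\text{ a polynomial},\ H(\sigma\pi)=1\Big\}.$$
The following lemma is proved in the Appendix.

\begin{lem}\label{dual}
{\rm(i)} If $\rho<1$ or $g$ is a polynomial, then $\|g\|_*^2=\sum_j\hat g_j^2/(j+1)$. Otherwise $\|g\|_*=\infty$.

{\rm(ii)} The minimum of $\|N/\sigma^{k-1}\|_*^2$ over monic $N$ of degree $k$ is attained and equals $K_k(\gamma)$. The minimizer $N_\circ$ is $U_k$ if $k=1$ or $\gamma=0$. If $k=3$ and $0<\gamma<1$, then $N_\circ(-1/\rho)<0$.
\end{lem}

\subsection{On the standardized ensembles}
Put $p=a_1/a$, $q=a_2/a$, $w=\sqrt{hpq/a}$, $\rho_+=w/p$ and $\rho_-=w/q$. Then $0<\rho_-\le\rho_+\le\sqrt2$, and
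\begin{equation}\label{par}
\begin{gathered}
\rho_+^2=\frac{hq}{a_1}=\frac h{a_1}-\frac ha,\qquad \rho_-^2=\frac{hp}{a_2},\qquad \rho_+\rho_-=\frac ha,\\
\theta_1=hp,\qquad \theta_2=h\rho_-=(\rho_++\rho_-)\theta_1,\qquad \theta_3=\rho_+\theta_2 .
\end{gathered}
\end{equation}
From now on $P$ and $Q$ are written in the coordinates $y_i=(x_i-p)/w$, which changes neither distance. Let
$$\xi(y)=1+\rho_+y,\quad \zeta(y)=1-\rho_-y,\quad \sigma_P=\xi\zeta,\quad A=a_1-r,\quad B=a_2-r.$$
Then $P$ has weight $e^{-V_P}=\xi^A\zeta^B$ on $\{\xi>0,\zeta>0\}$, and $V=V_P$ satisfies
\begin{equation}\label{pearson}
\xi\zeta V'=hy+r(\xi\zeta)'.
\end{equation}
Equation \eqref{pearson} also holds for $(X_b-b)/\sqrt{hb}$ with $b\ge\eta$, if we take $\rho_+=\sqrt{h/b}$ and $\rho_-=0$. It holds for the Hermite weight $e^{-hy^2/2}$ with $\rho_\pm=0$. We call all these ensembles \emph{standard}.

For any ensemble, put $\partial_\varphi=\sum_i\varphi(y_i)\partial_i$ and
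$$\cD(\varphi)=\sum_i(\varphi'-V'\varphi)(y_i)+\eta\sum_{i\ne j}\varphi[y_i,y_j].$$
We write $\cD_P$ or $\cD_Q$ to indicate the ensemble. Integration by parts gives
\begin{equation}\label{ibp}
\E\big[\mathbf 1_{I^m}\,(F\,\cD(\varphi)+\partial_\varphi F)\big]=0 .
\end{equation}
Here $I$ is any subinterval of the support, the terms are assumed integrable, and $F\varphi(y_i)e^{-V(y_i)}$ must vanish as $y_i$ tends to an endpoint of $I$. The diagonals contribute nothing because $\beta>0$. The exponents in our weights exceed $-1$, so at a finite endpoint it suffices that $F$ be bounded and that $\varphi$ be $C^1$ and vanish there.

For a standard ensemble let $\Lambda(x,y)=\frac12(\xi(x)\zeta(y)+\xi(y)\zeta(x))$. On the support we have $\zeta\le2$, so $0\le\Lambda(x,y)\le\xi(x)+\xi(y)$. For $\pi\in C^1$,
$$(\xi\zeta\pi)[x,y]=\Lambda(x,y)\pi[x,y]+\tfrac12\big((\xi\zeta)'\pi\big)(x)+\tfrac12\big((\xi\zeta)'\pi\big)(y).$$
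Together with \eqref{pearson}, this gives
\begin{equation}\label{loop}
\cD(\xi\zeta\pi)=\sum_i(\xi\zeta\pi')(y_i)-h\sum_iy_i\pi(y_i)+\eta\sum_{i\ne j}\Lambda(y_i,y_j)\pi[y_i,y_j].
\end{equation}
The choice $\pi=1$ shows that $\E\sum_iy_i=0$.

The limiting spectral laws of these ensembles are known; see for example \cite{N}. We prove the version we need.

\begin{lem}\label{lln}
For standard ensembles, let $M_j=m^{-1}\sum_iy_i^j$.

{\rm(i)} $\E\,m^{-1}\sum_i|y_i|^j\le C(j,\beta)$ for every $j$.

{\rm(ii)} If $m\to\infty$ and $\rho_\pm$ converge, then each $M_j$ converges to a constant in $L^n$ for every $n<\infty$. The limits of $M_1,\dots,M_4$ are those of
$$0,\qquad 1,\qquad \rho_+-\rho_-,\qquad 2+(\rho_+-\rho_-)^2-\rho_+\rho_- .$$
If $\rho_-\to0$ and $\rho_+\to\rho$, the limits are the moments of $\nu$. In that case the empirical measure converges weakly to $\nu$ in probability.
\end{lem}

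\begin{proof}
Take $F=1$ and $\pi=y^j$ with $j$ odd in \eqref{ibp} and \eqref{loop}. The bound on $\Lambda$ and H\"older's inequality give $\E M_{j+1}\le C(1+(\E M_{j+1})^{j/(j+1)})$. This proves (i). By Jensen's inequality, each $M_j$ is then bounded in every $L^n$.

For (ii), take $\pi=y^j$ with any $j\ge0$, and $\varphi=\xi\zeta\pi$. The quantity $\cD(\varphi)/(hm)$ is a polynomial in finitely many $M_i$ with bounded coefficients, and so is each $\partial_\varphi M_i$. Therefore $\E\,\cD(\varphi)^2=-\E\,\partial_\varphi\cD(\varphi)=O(m^2)$. Dividing \eqref{loop} by $hm$, we obtain
$$M_{j+1}-m^{-2}\sum_{i,l}\Lambda(y_i,y_l)\pi[y_i,y_l]\to0\quad\text{in }L^2 .$$
The double sum involves only $M_1,\dots,M_j$. So convergence follows by induction, and $j=0,1,2,3$ give the stated limits.

If $\rho_-\to0$ and $\rho_+\to\rho$, then $\Lambda(x,y)\to(\sigma(x)+\sigma(y))/2$. The moments of $\nu$ satisfy the limiting recursion, because by \eqref{hilb}
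$$\iint\pi[x,y]\,\omega(dx)\nu(dy)=\int\Big(\frac{y+\rho}2+\frac{y-\rho}2\Big)\pi\,d\nu=\int y\pi\,d\nu .\qedhere$$
\end{proof}

We also need negative moments under $P$. The proof is in the Appendix.

\begin{lem}\label{neg}
For $j\ge1$ and $\delta>0$ there is $C=C(j,\delta)$ such that
$$\E\,m^{-1}\sum_i\big(\xi(y_i)^{-j}+\zeta(y_i)^{-j}\big)\le C\qquad\text{whenever }a_1\ge C\text{ and }h\le(1-\delta)a_1 .$$
\end{lem}

\subsection{On the likelihood ratio}\label{s23}
Every $Q\in\cL_3$ has a weight $e^{-V_Q}$ on an interval $\{\sigma_Q>0\}$, where
$$V_Q'=L/\sigma_Q,\qquad L=l_0+l_1y,\qquad \sigma_Q=s_0+s_1y.$$
The pair $(L,\sigma_Q)$ is determined up to a positive factor. For $Q\in\cL_2$ we take $\sigma_Q=\xi$. Conversely, suppose that
\begin{equation}\label{adm}
\sigma_Q=1+\tau y,\qquad l_1>0,\qquad l_1\ge\tau l_0 .
\end{equation}
Then $L/\sigma_Q$ defines an element of $\cL_3$. For $\tau=0$ it is a Hermite ensemble. For $\tau\neq0$ the variables $l_1\sigma_Q(y_i)/\tau^2$ form $X_b$, with $b-r=(l_1-\tau l_0)/\tau^2$.

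Put $W=V_P-V_Q$. On the common support, $\ell=\sum_iW(y_i)+\text{const}$, and
\begin{equation}\label{N}
W'=\frac{\tN}{\sigma_P\sigma_Q},\qquad \tN=(hy+r\sigma_P')\sigma_Q-L\sigma_P .
\end{equation}
For $Q\in\cL_k$ we can write $\tN=\xi^{3-k}N$ with $\deg N\le k$. For $k=1$ this holds because $W'$ has no pole at $-1/\rho_+$.

Let $N^*(z)=z^kN(1/z)$ be the reversed polynomial. At the zeros $1/\rho_-$ and $-1/\rho_+$ of $\sigma_P$, the polynomial $hy+r\sigma_P'$ equals $B(\rho_++\rho_-)$ and $-A(\rho_++\rho_-)$. Evaluating \eqref{N} at these points and using \eqref{par}, we find
\begin{equation}\label{c12}
N^*(\rho_-)=\frac B{a_2}\theta_k\qquad(k=1,2),
\end{equation}
and for $k=3$,
\begin{equation}\label{c3}
N^*(\rho_-)=\frac B{a_2}h\rho_-(\rho_-s_0+s_1),\qquad N^*(-\rho_+)=\frac A{a_1}h\rho_+(\rho_+s_0-s_1).
\end{equation}
If $AB\ne0$, eliminating $s_1$ gives
\begin{equation}\label{c3b}
q\,\frac{a_2}B\,N^*(\rho_-)+p\,\frac{a_1}A\,N^*(-\rho_+)=\theta_3s_0 .
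\end{equation}
These identities will force the leading coefficient of $N$ to be about $\theta_k$. The $k$ parameters of $\cL_k$ control only the other coefficients.

The laws $Q_2$ and $Q_3$ are the standard ensembles with parameters $(\rho_+,0)$ and $(\rho_+-\rho_-,0)$. Direct substitution in \eqref{N} gives
\begin{equation}\label{expl}
\begin{array}{llll}
Q_1:&\tau=\rho_+,& l_1=hq,& N=\theta_1\big(y-\frac rh(\rho_++\rho_-)\big);\\[3pt]
Q_2:&\tau=\rho_+,& l_1=h,& N=\theta_2\big(y^2-\frac rh(1+\rho_+y)\big);\\[3pt]
Q_3:&\tau=\rho_+-\rho_-,& l_1=h,& N=\theta_3\big(y^3-\frac rh(\tau y^2+2y)\big).
\end{array}
\end{equation}
If $\sigma_Q=1+\tau y$ with $-\rho_-\le\tau\le\rho_+$, then $\sigma_Q$ is a convex combination of $\xi$ and $\zeta$. In that case $P\ll Q$, and on the support of $P$,
\begin{equation}\label{ptw}
\sigma_QW'^2\le C|N|^2(1+|y|)^6(\xi^{-5}+\zeta^{-5}).
\end{equation}

\begin{lem}\label{lsi}
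Let $Q$ satisfy \eqref{adm}. Let $P'\ll Q$ be a permutation-invariant law such that $\sqrt{dP'/dQ}$ is locally Lipschitz on $\{\sigma_Q>0\}^m$. Then
$$\DKL(P'\|Q)\le\frac1{l_1}\,\E_{P'}\sum_i\sigma_Q(y_i)\Big(\partial_i\log\frac{dP'}{dQ}\Big)^2 .$$
\end{lem}

\begin{proof}
We use the Bakry--\'Emery inequality in the following form; see \cite[Section 3.1]{CL}. If a probability measure on an open convex set has a log-concave density with respect to the standard Gaussian measure, then $\mathrm{Ent}(f^2)\le2\int|\nabla f|^2$ for all $f$ in its Sobolev space $H^1$.

For $\tau\ne0$, put $u_i=\sqrt{2l_1\sigma_Q(y_i)}/|\tau|$ and order these variables. Their density is proportional to
$$e^{-|u|^2/2}\prod_iu_i^{2(b-r)+1}\prod_{i<j}(u_j-u_i)^\beta(u_j+u_i)^\beta\quad\text{on }\{0<u_1<\dots<u_m\}.$$
The inequality applies because $b\ge r$. Take $f=\sqrt{dP'/dQ}$ and note that $(dy_i/du_i)^2=2\sigma_Q(y_i)/l_1$. For $\tau=0$ use $u_i=\sqrt{l_1}\,y_i$ instead.
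\end{proof}

Near the hard edge we use the following estimate in place of Lemma \ref{lsi}. It is proved in the Appendix.

\begin{lem}\label{exact}
If $a_1\le a/4$, then
$$\DKL(P\|Q_1)=\frac{\theta_1^2}{4\eta}\Big(1+O\Big(\frac1m+\frac{a_1^2}{ma}\Big)\Big),$$
where the implied constant depends only on $\beta$.
\end{lem}

\subsection{On Gaussian components}
Since $\E e^\ell\le1$, we have
\begin{equation}\label{basic}
\begin{gathered}
\|P-Q\|_{\TV}=2-2\E(1\wedge e^\ell)=2\E(1-e^\ell)_+\ge\E|e^\ell-1|,\\
\DKL(P\|Q)=-\E\ell\ge\E(e^\ell-1-\ell).
\end{gathered}
\end{equation}
In particular, $\|P-Q\|_{\TV}\to2$ implies $\DKL(P\|Q)\to\infty$.

\begin{lem}\label{abstract}
Suppose that $\ell$ has a Gaussian component of size $\varepsilon$.
\begin{itemize}
\item[(a)] $\|P-Q\|_{\TV}\ge(1-o(1))\Psi(\varepsilon)$.
\item[(b)] If $\varepsilon$ is bounded, then $\DKL(P\|Q)\ge(1-o(1))\varepsilon^2/2$.
\item[(c)] If $\varepsilon$ is bounded and $\DKL(P\|Q)\sim\varepsilon^2/2$, then $\|P-Q\|_{\TV}\sim\Psi(\varepsilon)$.
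\end{itemize}
\end{lem}

\begin{proof}
Passing to subsequences, assume that $\varepsilon\to v\in[0,\infty]$ and that the law of $(\ell/\varepsilon-Z,Z)$ converges vaguely on $\R^2$. By tightness of $Z$ and \eqref{gc}, the limit is $\varpi\otimes N(0,1)$, where $\varpi$ has mass at most $1$. Let $Z_0$ be a standard normal variable. Note that $P(\ell>R)\le e^{-R}$.

\emph{Case $v=\infty$.} The convolution $\varpi*N(0,1)$ has no atom at $0$, so $P(|\ell|\le R)\to0$ for each $R$. Hence $\limsup\E(1\wedge e^\ell)\le2e^{-R}$ for each $R$, which gives (a).

\emph{Case $0<v<\infty$.} Mass of $\ell$ can escape only to $-\infty$. Put $f(x)=\E(1\wedge xe^{vZ_0-v^2/2})$. Then
$$\E(1\wedge e^\ell)\to\int f(e^{vu+v^2/2})\,\varpi(du),\qquad \int e^{vu+v^2/2}\,\varpi(du)\le1,$$
the latter by Fatou's lemma. The function $f$ is increasing and concave, with $f(0)=0$. By Jensen's inequality the limit is at most $f(1)=2\Phi(-v/2)$. This proves (a).

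If $\varpi(\R)<1$, the entropy diverges by \eqref{basic}. Otherwise, since $\ell_+$ is uniformly integrable, Fatou's lemma and Jensen's inequality give
$$\liminf\DKL(P\|Q)\ge-v\int u\,\varpi(du)\ge v^2/2 .$$
This proves (b). Equality forces $\varpi=\delta_{-v/2}$. In that case $\E(1\wedge e^\ell)\to f(1)$, which is (c).

\emph{Case $v=0$.} If $\varpi(\R)<1$, then \eqref{basic} shows that both $\|P-Q\|_{\TV}/\varepsilon$ and $\DKL(P\|Q)/\varepsilon^2$ diverge. Otherwise \eqref{basic} and Fatou's lemma give
\begin{align*}
\liminf\|P-Q\|_{\TV}/\varepsilon&\ge\int\E|u+Z_0|\,\varpi(du)\ge\sqrt{2/\pi}=\Psi'(0),\\
\liminf\DKL(P\|Q)/\varepsilon^2&\ge\frac12\Big(1+\int u^2\,\varpi(du)\Big).
\end{align*}
This proves (a) and (b). Under the hypothesis of (c) we get $\varpi=\delta_0$. The variables $(1-e^\ell)_+/\varepsilon$ are bounded in $L^2$, because $(1-e^\ell)_+^2\le2(e^\ell-1-\ell)$. Therefore $\|P-Q\|_{\TV}/\varepsilon\to2\E(-Z_0)_+=\sqrt{2/\pi}$.
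\end{proof}

\section{Proof of Propositions \ref{prop1} and \ref{prop2}}\label{s3}

\subsection{Proof of Proposition \ref{prop1}}
We pass to subsequences freely.

\emph{Step 1: the parameters of $Q$.} Write $Q$ as the law of $t'+s'y'$, where $y'$ is a standard ensemble with parameters $(\rho',0)$. We may assume that $\rho_+$, $\rho_-$ and $\rho'$ converge.

By Lemma \ref{lln}, there are events of $P$-probability tending to $1$ on which the first four moments of $y$ are within $o(1)$ of their limits. There are analogous events for $y'=(y-t')/s'$ under $Q$. These events eventually intersect, since $\limsup\|P-Q\|_{\TV}<2$. Compare the moments at a point of the intersection. The first two give $t'\to0$ and $|s'|\to1$. The third gives $s'\rho'-(\rho_+-\rho_-)\to0$. The fourth then gives $h/a=\rho_+\rho_-\to0$.

We can thus normalize $\sigma_Q=1+\tau y$ with $\tau=\rho'/(s'-\rho't')$. By \eqref{par},
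\begin{equation}\label{lims}
\rho_-\to0,\qquad \rho_+\to\rho,\qquad \tau\to\rho,\qquad B/a_2\to1 .
\end{equation}

\emph{Step 2: the leading coefficient of $N$.} If $k\le2$, or if $k=3$ and $\gamma>0$, then \eqref{c12}, \eqref{c3} and \eqref{lims} give $N^*(\rho_-)\sim\theta_k$. If $k=3$ and $\gamma=0$, we use \eqref{c3b}, in which $\rho_\pm\to0$ and $A/a_1\to1$. In all cases $N\ne0$. We may assume $N/|N|\to N_\infty\neq0$, and the same identities show that
$$\theta_k/|N|\to n_\infty,$$
where $n_\infty=N_\infty^*(0)$ is the coefficient of $y^k$ in $N_\infty$.

Put $g=N_\infty/\sigma^{k-1}$. By Lemma \ref{dual}, $\|g\|_*\in(0,\infty]$ and $\|g\|_*\ge n_\infty\sqrt{K_k(\gamma)}$. So there are polynomials $\pi_j$ and a number $d\in(0,\infty)$ such that
$$H(\sigma\pi_j)=1,\qquad \int\sigma\pi_jg\,d\omega\to d,\qquad d\ge n_\infty\sqrt{K_k(\gamma)} .$$
Set $\varepsilon=|N|d/\sqrt\eta$. Then $\liminf\varepsilon/v_k\ge1$.

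\emph{Step 3: the Gaussian variable.} For fixed $j$, put
$$\varphi=\frac{\sigma_P\sigma_Q\pi_j}{\sqrt{hm}},\qquad Z=-\cD_P(\varphi),\qquad Y=\frac1{\sqrt{hm}}\sum_i(\tN\pi_j)(y_i).$$
On the common support of $P$ and $Q$ we have $\partial_\varphi\ell=Y$. By \eqref{pearson} and \eqref{lims},
$$\sigma_P\sigma_Q\pi_j\to\sigma^2\pi_j,\qquad V_P'\sigma_P\sigma_Q\pi_j/h\to(y+\rho)\sigma\pi_j$$
as polynomials. Both $\partial_\varphi Z$ and $Y/|N|$ are polynomials in the empirical moments with convergent coefficients. So Lemma \ref{lln} and \eqref{Xi} give, in $L^1(P)$,
$$\partial_\varphi Z\to\int\sigma^2\pi_j\,\big(\Xi(\sigma^2\pi_j)\big)'\,d\nu=1,\qquad \frac Y{|N|}\to\frac1{\sqrt\eta}\int\sigma\pi_jg\,d\omega .$$
Now let $j$ grow sufficiently slowly along the sequence. Then $\partial_\varphi Z\to1$ and $Y/\varepsilon\to1$ in $L^1(P)$. By \eqref{ibp}, $\E Z^2=\E\,\partial_\varphi Z\to1$, so $Z$ is tight.

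Fix $\chi\in C_c^1(\R)$ and put $G(u)=\E[\chi(\ell/\varepsilon-Z)e^{\mathrm iuZ}]$. Let $I$ be the intersection of the supports of the two weights. The polynomial $\varphi$ vanishes at both endpoints of $I$, and $\ell=-\infty$ outside $I^m$. So \eqref{ibp} applies with $F=\chi(\ell/\varepsilon-Z)e^{\mathrm iuZ}$ and gives
\begin{align*}
G'(u)&=\E\big[e^{\mathrm iuZ}\big(-u\chi(\ell/\varepsilon-Z)\,\partial_\varphi Z+\mathrm i\chi'(\ell/\varepsilon-Z)\,(Y/\varepsilon-\partial_\varphi Z)\big)\big]\\
&=-uG(u)+o(1),
\end{align*}
locally uniformly in $u$. Hence $G(u)=e^{-u^2/2}G(0)+o(1)$, which is \eqref{gc}.\qed

\subsection{Proof of Proposition \ref{prop2} for $\gamma=1$}
Since $\theta_3\le C\theta_k$ is bounded, we have $h/a\to0$. Hence $\rho_-\to0$, $\rho_+\to\rho$ and $B/a_2\to1$. This holds for every $\gamma$.

For $\gamma=1$, \eqref{par} gives $\theta_1\sim\theta_2\sim\theta_3$, and $a_1\sim h=o(a)$. Lemma \ref{exact} then yields $\DKL(P\|Q_1)\sim\theta_1^2/(4\eta)\sim v_k^2/2$. Since $Q_1\in\cL_k$, we are done.\qed

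\subsection{Proof of Proposition \ref{prop2} for $\gamma<1$}
Write $\theta=\theta_k$, and let $N_\circ$ be the minimizer in Lemma \ref{dual}.

\emph{Step 1: the choice of $Q$.} We find $Q\in\cL_k$ with $\sigma_Q=1+\tau y$ such that
\begin{equation}\label{good}
-\rho_-\le\tau\le\rho_+,\qquad \tau\to\rho,\qquad N/\theta\to N_\circ .
\end{equation}
If $k=1$ or $\gamma=0$, then $Q_k$ has these properties by \eqref{expl}.

Otherwise $0<\gamma<1$, so $p\to0$ and $A/a_1\to1-\gamma$. For $k=2$, let $N$ be the multiple of $N_\circ$ that satisfies \eqref{c12}, and let $\tau=\rho_+$. For $k=3$, let $N$ be the multiple of $N_\circ$ that satisfies \eqref{c3b} with $s_0=1$. In both cases $N/\theta\to N_\circ$.

For $k=3$, define $\tau=s_1$ by the first equation in \eqref{c3}. Then $\tau\to\rho>0$, and the second equation holds by \eqref{c3b}. Since $N_\circ^*(-\rho)=-\rho^3N_\circ(-1/\rho)>0$, the second equation gives $\tau<\rho_+$ eventually.

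With these choices, $\xi^{3-k}N$ and $(hy+r\sigma_P')\sigma_Q$ agree at both zeros of $\sigma_P$. So \eqref{N} defines a polynomial $L$ of degree at most one.

In every case, dividing \eqref{N} by $h$ and using \eqref{good} gives $L/h\to y+\rho$. Thus $l_1\sim h$ and $(l_1-\tau l_0)/h\to1-\gamma>0$. So \eqref{adm} holds eventually, and $L/\sigma_Q$ defines the required element of $\cL_k$.

\emph{Step 2: a transport map.} Put $g=N_\circ/\sigma^{k-1}$. Since $\rho<1$, we have $J\subset\{\sigma>0\}$, and $W'/\theta\to g$ locally uniformly on $\{\sigma>0\}$. Fix $n$ and put
$$g_n=\sum_{j\le n}\hat g_jU_j,\qquad f=\sum_{j\le n}\frac{\hat g_j}{j+1}U_j .$$
Choose $\varphi\in C_c^\infty(\{\sigma>0\})$ equal to $\sigma f$ near $J$. Its support eventually lies in the interior of the support of the weight of $P$. By \eqref{Xi},
\begin{equation}\label{phi}
(\Xi\varphi)'=g_n\text{ on }J,\qquad \int\varphi\,(\Xi\varphi)'\,d\nu=\int\varphi g\,d\nu=\|g_n\|_*^2\le K_k(\gamma).
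\end{equation}

Let $T_u$ be the flow of the vector field $\varphi$, acting on each coordinate. Put $\delta=\theta/h=O(1/m)$ and $T=T_\delta$. Write $\cD_Q=\cD_Q(\varphi)$ and define
$$G(y)=\log\frac{f_Q(Ty)\prod_iT'(y_i)}{f_Q(y)}=\int_0^\delta\cD_Q(T_uy)\,du .$$
The function $V_Q'\varphi/h$ converges to $(y+\rho)\varphi/\sigma$ uniformly, together with all its derivatives. All derivatives of $\varphi[x,y]$ are bounded. So $\partial_i\partial_\varphi\cD_Q=O(m)$ and $\partial_\varphi^2\cD_Q=O(m^2)$ uniformly in $y$, and
\begin{equation}\label{taylor}
G=\delta\,\cD_Q+\frac{\delta^2}2\partial_\varphi\cD_Q+O\Big(\frac{\theta^3}m\Big),\qquad \partial_iG=\delta\,\partial_i\cD_Q+O\Big(\frac{\theta^2}m\Big).
\end{equation}
The functions $\partial_x\varphi[x,\cdot\,]$, $x\in\R$, are uniformly bounded and uniformly Lipschitz. Lemma \ref{lln} therefore gives
\begin{equation}\label{grad}
\max_i\big|h^{-1}\partial_i\cD_Q+(\Xi\varphi)'(y_i)\big|\to0\quad\text{in $P$-probability},
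\end{equation}
and the left side is bounded by a constant.

We have $\cD_Q=\cD_P(\varphi)+\sum_i(\varphi W')(y_i)$ and $\E\,\cD_P(\varphi)=0$. Hence \eqref{phi}, \eqref{taylor} and \eqref{grad} give
\begin{equation}\label{EG}
\frac{\E G}{\theta^2}\to\frac1\eta\int\varphi g\,d\nu-\frac1{2\eta}\int\varphi\,(\Xi\varphi)'\,d\nu=\frac{\|g_n\|_*^2}{2\eta}\le\frac{K_k(\gamma)}{2\eta}.
\end{equation}

\emph{Step 3: the remaining entropy.} Let $P'$ be the image of $P$ under $T$. Then $\log\frac{dP'}{dQ}(Ty)=-\ell(y)-G(y)$, so
\begin{equation}\label{split}
\DKL(P\|Q)=\E G+\DKL(P'\|Q).
\end{equation}
Eventually $A,B\ge2$, so Lemma \ref{lsi} applies to $P'$. Also $\sigma_Q(Ty)/T'(y)^2\le2\sigma_Q(y)$ eventually, because $T$ is the identity off the support of $\varphi$ and tends to the identity in $C^1$. Thus
$$\frac{\DKL(P'\|Q)}{\theta^2}\le\frac{2m}{l_1}\,\E\,\frac1m\sum_i\sigma_Q(y_i)\Big(\frac{W'(y_i)+\partial_iG}\theta\Big)^2 .$$
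By \eqref{taylor} and \eqref{grad}, $\partial_iG/\theta$ is bounded and equals $-(\Xi\varphi)'(y_i)$ up to an error that tends to zero in probability, uniformly in $i$. By \eqref{ptw} and Lemmas \ref{lln} and \ref{neg}, the quantity $\E\,m^{-1}\sum_i(\sigma_QW'^2/\theta^2)^2(y_i)$ is bounded. So, by the Cauchy--Schwarz inequality, the particles outside a fixed neighborhood of $J$ contribute $o(1)$. Lemma \ref{lln} now yields
$$\limsup\frac{\DKL(P'\|Q)}{\theta^2}\le\frac2\eta\int(g-g_n)^2\,d\omega .$$
Insert this and \eqref{EG} into \eqref{split}, and let $n\to\infty$. Since $Q$ does not depend on $n$, we obtain $\limsup\DKL(P\|Q)/\theta^2\le K_k(\gamma)/(2\eta)$, as required.\qed

\section{Proof of Theorems \ref{thm1} and \ref{thm2}}\label{s4}

\subsection{Proof of Theorem \ref{thm2}}
It suffices to prove each bound along a further subsequence of an arbitrary subsequence.

For the lower bounds, take any sequence $Q\in\cL_k$. If $\|P-Q\|_{\TV}\to2$, the entropy diverges and both bounds are clear. Otherwise we may assume $\limsup\|P-Q\|_{\TV}<2$. Proposition \ref{prop1} gives a Gaussian component of size $\varepsilon\ge(1-o(1))v_k$, and $\varepsilon$ is bounded by Lemma \ref{abstract}(a). The function $\Psi$ is increasing and concave on $[0,\infty)$, with $\Psi(0)=0$. So Lemma \ref{abstract}(a),(b) give
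$$\|P-Q\|_{\TV}\ge(1-o(1))\Psi(v_k),\qquad \DKL(P\|Q)\ge(1-o(1))v_k^2/2 .$$
Since $Q$ was arbitrary, the same bounds hold for the infima.

For the upper bounds, there is nothing to prove if $\theta_k\to\infty$. If $\theta_k$ is bounded, take $Q$ from Proposition \ref{prop2}. This proves (ii). The entropy of this sequence is bounded, so $\limsup\|P-Q\|_{\TV}<2$, and the preceding paragraph applies to it. Lemma \ref{abstract}(b) forces $\varepsilon\sim v_k$ and $\DKL(P\|Q)\sim\varepsilon^2/2$. Lemma \ref{abstract}(c) then gives $\|P-Q\|_{\TV}\sim\Psi(v_k)$, which proves (i). If $k=1$ or $\gamma=0$, the argument applies with $Q=Q_k$.\qed

\subsection{Proof of the upper bounds in Theorem \ref{thm1}}
Let $a_1\ge2h+C_0$ with $C_0$ large. Then $A,B\ge2$. Each $Q_k$ is either a Hermite ensemble or has shape $b\ge a_1\ge r$, so \eqref{adm} holds. By \eqref{expl}, $0\le\tau\le\rho_+$, $l_1\ge h/2$ and $|N|\le C\theta_k$. Lemma \ref{lsi}, \eqref{ptw} and Lemmas \ref{lln} and \ref{neg} give
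$$\DKL(P\|Q_k)\le\frac2h\,\E\sum_i(\sigma_QW'^2)(y_i)\le C\theta_k^2 .$$
This is (i).

Now let $a_1<2h+C_0$. Then $\theta_1=\theta_3a_1/h\le C\theta_k$. If $\theta_k$ is below a small constant, then $a_1/a=\theta_1/h\le1/4$, and Lemma \ref{exact} gives $\KL_k\le C\theta_1^2\le C\theta_k^2$. If $\theta_k$ is above that constant, the upper bounds in (ii) are trivial. In all cases the total variation bound follows from Pinsker's inequality and $\TV_k\le2$.\qed

\subsection{Proof of the lower bounds in Theorem \ref{thm1}}
By Pinsker's inequality, only total variation needs attention. Suppose that the bound fails. Then there are parameters with $a_2\to\infty$ and laws $Q\in\cL_k$ such that
\begin{equation}\label{contra}
\|P-Q\|_{\TV}=o(1\wedge\theta_k).
\end{equation}
If $m$ were unbounded, a subsequence with $m\to\infty$ and $h/a_1$ convergent would contradict Theorem \ref{thm2}. So we may take $m$ constant, and constants may now depend on $m$. Then $\rho_-\to0$ and $B/a_2\to1$. For $k=3$ we normalize $s_0^2+s_1^2=1$.

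\emph{Step 1: $\|P-Q\|_{\TV}\ge c(1\wedge|N|)$.} We may assume $N\ne0$. Since $\xi(0)=1$ and $\rho_+\le\sqrt2$, the norms $|N|$ and $|\tN|$ are comparable.

Consider the measure $\mu=\E\sum_i\sigma_P(y_i)\delta_{y_i}$. Its mass is $m-(h/a)\E\sum_iy_i^2$, which tends to $m$. Its moments are bounded by Lemma \ref{lln}. For bounded nondecreasing $\pi\in C^1$, the last sum in \eqref{loop} is nonnegative, so
$$\int\pi'\,d\mu\le h\|\pi\|_\infty\E\sum_i|y_i|\le C\|\pi\|_\infty .$$
Hence $\mu$ has a uniformly bounded density. Every weak limit of these measures is therefore nonzero and absolutely continuous. By compactness of the unit sphere of polynomials of degree at most $3$, we get $\int\tN^2d\mu\ge c|\tN|^2$. Consequently the variable
$$Y=|\tN|^{-1}\sum_i(\sigma_P\tN^2)(y_i)\ge0$$
satisfies $\E Y\ge c|\tN|$ and $\E Y^2\le C|\tN|^2$.

Apply \eqref{ibp} on the common support of $P$ and $Q$, with $\varphi=\sigma_P^2\sigma_Q\tN/|\tN|$ and $F=\delta\arctan(\ell/\delta)$. There $\partial_\varphi\ell=Y$, and $\E|\cD_P(\varphi)|\le C$ by \eqref{loop}. We obtain $\E[Y;|\ell|\le\delta]\le C\delta$. Take $\delta$ to be a small constant multiple of $|\tN|$. Then $\E[Y;|\ell|>\delta]\ge c|\tN|/2$, and the Cauchy--Schwarz inequality gives $P(|\ell|>\delta)\ge c'$. By \eqref{basic}, $\|P-Q\|_{\TV}\ge c'(1-e^{-\delta})$, as claimed.

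\emph{Step 2: the contradiction.} By Step 1 and \eqref{contra}, $|N|=o(1\wedge\theta_k)$. For $k\le2$ this contradicts \eqref{c12}.

Let $k=3$. The first equation in \eqref{c3} gives $\rho_-s_0+s_1=o(\rho_+)$. So $s_1\to0$ and $|s_0|\to1$. If $a_1\to\infty$ along a subsequence, then $A/a_1\to1$, and \eqref{c3b} contradicts $|N|=o(\theta_3)$. So $a_1$ is bounded, and hence so is $1/\rho_+$.

Fix $R>1+\sup(1/\rho_+)$ so large that $P([-R,R]^m)\ge3/4$. Then eventually $Q([-R,R]^m)\ge1/2$, which forces $s_0\to1$. By \eqref{N}, the coefficients of $L$ are bounded, so $V_Q'$ is bounded on $[-R,R]$. On the cube $[-R,R]^m$ we therefore have $f_Q\ge c\prod_{i<j}|y_i-y_j|^\beta$. It follows that $Q(y_1<-1/\rho_+)\ge c'$. This event has $P$-probability zero, which contradicts \eqref{contra}.

The last assertion of Theorem \ref{thm1} follows from (ii), since $a_2\le a\le2a_2$.\qed

\section{Appendix}

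\begin{proof}[Proof of Lemma \ref{dual}]
(i) Let $\mathcal H$ be the completion of the polynomials in the norm $\sqrt H$. Its continuous functionals are $f\mapsto\sum_je_j\hat f_j$, with squared norm $\sum_je_j^2/(j+1)<\infty$.

We first show that the multiples of $\sigma$ are dense in $\mathcal H$. This is clear if $\rho=0$. Let $\rho>0$, and suppose that a functional annihilates every $\sigma U_j$. Then \eqref{cheb} gives $e_j=e_0U_j(-1/\rho)$. But
$$|U_j(-1/\rho)|=\rho^{-j}+\rho^{2-j}+\dots+\rho^j\ge j+1,$$
so summability forces $e=0$. This proves density. If $g$ is bounded on $J$, then $f\mapsto\int fg\,d\omega$ is the continuous functional with $e_j=\hat g_j$, and the stated formula follows.

Now let $\rho=1$ and $\|g\|_*<\infty$. We show that $g$ is a polynomial. The functional $\sigma\pi\mapsto\int\sigma\pi g\,d\omega$ extends to $\mathcal H$. So there is a sequence $e$ as above with
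$$e_{j-1}+2e_j+e_{j+1}=\int\sigma gU_j\,d\omega\qquad(j\ge0,\ e_{-1}=0).$$
The function $\sigma g$ is a polynomial plus a multiple of $1/\sigma$. By \eqref{cheb}, the right side is a constant times $(-1)^j$ for large $j$. Hence $(-1)^je_j$ is eventually a polynomial in $j$, and by summability it is eventually zero. The integrable functions $\sigma g$ and $\sigma\sum_je_jU_j$ have the same moments under $\omega$, so they coincide.

(ii) If $k=1$ or $\gamma=0$, then $g$ is a monic polynomial of degree $k$. So $\hat g_k=1$, and the minimum $1/(k+1)$ is attained at $U_k$. If $\gamma=1$, a finite norm requires $g$ to be a monic linear polynomial, and the minimum is $1/2$.

Let $0<\gamma<1$ and $k\in\{2,3\}$. By partial fractions, the competitors are
$$g=\rho^{1-k}(U_1+c_0+c_1\sigma^{-1}+c_2\sigma^{-2}),$$
with arbitrary constants, except that $c_2=0$ when $k=2$. The generating function of the Chebyshev polynomials and its derivative give
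$$\sigma^{-1}=\sum_j(-\rho)^jU_j,\qquad (1-\gamma)\sigma^{-2}=\sum_j(j+1)(-\rho)^jU_j .$$
The best $c_0$ makes $\hat g_0=0$. For $i\ge0$ we have
$$\hat g_{i+1}=\rho^{1-k}(-\rho)^i(\delta_{i0}+x_0+x_1i),$$
where $x_0$ is arbitrary and $x_1=-\rho c_2/(1-\gamma)$. Therefore
$$\gamma^{k-1}\|g\|_*^2=\tfrac12+x_0+S_0x_0^2+2S_1x_0x_1+S_2x_1^2 .$$
For $k=2$ the minimum is at $x_0=-1/(2S_0)$. For $k=3$, put $\Delta=S_0S_2-S_1^2$, which is positive by the Cauchy--Schwarz inequality. The minimum is then at $x_0=-S_2/(2\Delta)$ and $x_1=S_1/(2\Delta)$. In both cases the minimal value is $(1+x_0)/2=\gamma^{k-1}K_k(\gamma)$. For $k=3$ we have $x_1>0$, so $N_\circ(-1/\rho)=c_2/\gamma<0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{neg}]
Put $Y_j=\sum_i\xi(y_i)^{-j}$, so that $Y_0=m$. We prove by induction on $j$ that, for every integer $n\ge1$, we have $\|Y_j\|_{L^n}\le Cm$ whenever $a_1\ge C=C(j,n,\delta)$.

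Use \eqref{ibp} and \eqref{loop} with $\pi=-\xi^{-j}$, $\varphi=\xi\zeta\pi$ and $F=Y_j^{n-1}$. Since $A\ge\delta a_1-1$ is large, all terms are integrable and the boundary terms vanish. We have $\zeta\le1/q$, $Y_{2j}\le Y_j^2$, and
$$\pi[x,y]=\rho_+\sum_{l=1}^j\xi(x)^{-l}\xi(y)^{l-j-1}.$$
It follows that
\begin{gather*}
h\sum_iy_i\pi(y_i)=\frac h{\rho_+}(Y_j-Y_{j-1}),\qquad \sum_i(\xi\zeta\pi')(y_i)\le\frac{j\rho_+}qY_j,\\
\partial_\varphi F\le\frac{(n-1)j\rho_+}qY_j^n,\qquad \sum_{i\ne l}\Lambda(y_i,y_l)\pi[y_i,y_l]\le\frac{\rho_+}q\Big(mY_j+\sum_{l=1}^{j-1}Y_lY_{j-l}\Big).
\end{gather*}
Multiply \eqref{ibp} by $\rho_+/h$, and use $\rho_+^2/(hq)=1/a_1$ and $\eta/a_1\le1/m$. We get
$$\Big(1-\frac{h+nj}{a_1}\Big)\E Y_j^n\le\E\Big[Y_j^{n-1}\Big(Y_{j-1}+\frac1m\sum_{l=1}^{j-1}Y_lY_{j-l}\Big)\Big].$$
The factor on the left is at least $\delta/2$ for large $a_1$. By H\"older's inequality,
$$\frac\delta2\|Y_j\|_{L^n}\le\|Y_{j-1}\|_{L^n}+\frac1m\sum_{l=1}^{j-1}\|Y_l\|_{L^{2n}}\|Y_{j-l}\|_{L^{2n}},$$
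which closes the induction. The argument did not use $a_1\le a_2$. Replacing $y$ by $-y$ and exchanging $a_1$ with $a_2$ gives the bound for $\zeta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{exact}]
We return to the original coordinates. As in \cite{MS}, the Selberg normalizing constants give
$$-\ell=\sum_{j=0}^{m-1}\log\frac{\Gamma(a-\eta j)}{a^{a_1}\Gamma(a_2-\eta j)}+a\sum_i\lambda_i+B\sum_i\log(1-\lambda_i).$$
We know that $\E\sum_i\lambda_i=ma_1/a$. Let $\psi=\Gamma'/\Gamma$. Differentiating the identity $\E_{Q_1}[dP/dQ_1]=1$, that is, the Selberg integral, with respect to $a_2$ gives
$$\E\sum_i\log(1-\lambda_i)=\sum_{j=0}^{m-1}\big(\psi(a_2-\eta j)-\psi(a-\eta j)\big).$$
Let $z=u+\eta j$, where $u$ is uniform on $(0,a_1)$ and $j$ is independent and uniform on $\{0,\dots,m-1\}$. Denote the average over $z$ by $\langle\cdot\rangle$. Then
$$\DKL(P\|Q_1)=ma_1\big\langle\psi(a-z)-\log a+1-B\psi'(a-z)\big\rangle .$$
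Put $R=a_1+\eta(m-1)$, so that $B=a-R-1$ and $0\le z\le R\le2a_1\le a/2$. Use
$$\psi(x)=\log x-\frac1{2x}+O(x^{-2}),\qquad \psi'(x)=\frac1x+\frac1{2x^2}+O(x^{-3}).$$
The expression being averaged becomes
$$\log\Big(1-\frac za\Big)+1-\frac{a-R}{a-z}+O\Big(\frac{a_1}{a^2}\Big)=\frac{R-2z}a+\frac{Rz-\frac32z^2}{a^2}+O\Big(\frac{a_1}{a^2}+\frac{a_1^3}{a^3}\Big).$$
Now $\langle z\rangle=R/2$ and $\langle z^2\rangle=R^2/4+(a_1^2+\eta^2(m^2-1))/12$. So the first term averages to zero. The second averages to
$$\frac{\eta(m-1)(a_1-\eta)}{4a^2}=\frac{ha_1}{4a^2}+O\Big(\frac{a_1}{a^2}\Big).$$
Multiplying by $ma_1$ gives the lemma.
\end{proof}

\end{document}
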